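# Least Velocity Imbalance of Unicycle Formations Under Non-Concentric Boundary Constraints: A Sharp Transition from Splay States to Platoons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unicycle agents on a circular orbit inside a non-concentric circular boundary can be coordinated through a Möbius transformation, so that at steady state they rotate uniformly in a transformed plane. The sum of their physical velocities then cannot vanish identically. This paper asks which phase pattern comes closest. Let $J$ be the mean square of this sum divided by the mean-square speed of one agent, and let $J_s$ be its value for equally spaced phases (the splay state). We prove that the minimum of $J$ is $\min\{J_s,2\sigma\}+o(1)$ as the number $N$ of agents grows, uniformly in the boundary. Here $\sigma\in(0,\infty)$ is an absolute constant defined by a variational problem. For large $N$, the splay state is the exact and unique minimizer up to the threshold $2N\ln(1/|\alpha|)=\ln N+3\ln\ln N-\ln(4\sigma)+o(1)$, where $\alpha$ is the Möbius parameter. For tighter boundaries it is not optimal, and a nearly synchronized platoon attains the minimum asymptotically. A version with non-sharp absolute constants holds for every $N\ge2$.

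## I. Introduction

### A. Motivation and Background

A group of vehicles is balanced when its velocity vectors sum to zero, so that its centroid is at rest. For agents moving on a circle at a common constant speed, many phase patterns have this property [2].

Singh and Jain [1] treat an orbit enclosed by a non-concentric boundary. They map the two circles to concentric ones by a Möbius transformation and coordinate the agents in the transformed plane. The physical agents then slow down where the boundary is close and speed up elsewhere. It is observed in [1] that this mapping preserves synchronization but in general destroys balancing. This raises a design question: *how small can the sum of the physical velocities be made, and which phase pattern should be commanded to achieve this?*

### B. Related Work

The sum of the physical *positions* is, up to elementary factors and a constant, a sum of simple poles on the unit circle, evaluated on a smaller circle. Its minimization is thus tied to Chui's conjecture [3]. That conjecture was proved in weighted $L^2$ norms in [4] (see also [5]) and in full by Bezrukov [6], whose argument shows that equal spacing is optimal on every smaller circle.

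The sum of the *velocities* involves double poles, which these results do not cover. The closest work is that of Biehler [7], on sums of higher-order poles in weighted Bergman norms. There, equal spacing is shown to fail in examples with two and three poles, to be optimal for one weight under additional moment constraints, and to be optimal up to a constant factor. For the functional studied here, we locate the optimality threshold without constraints and find that equal spacing can lose an unbounded factor.

Our problem is also a one-dimensional ground-state problem. Equal spacing is optimal for completely monotone functions of the squared distance [8], but it can fail for other soft potentials [9], [10]. Our potential has no repulsive core, has an attractive tail, and has integral zero. The competition between bulk and edge energy found below resembles fracture in Lennard-Jones chains [11], [12].

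### C. Methodology

We start from an interpolation identity of the linear programming type in [8]. On its own, it certifies the splay state only when $b=2N\ln(1/|\alpha|)$ exceeds about $2\ln N$, which is twice the true threshold. We close this gap with an inequality that bounds the low-frequency density fluctuations by the remainder in that identity. It shows that any competitor to the splay state must contain a very long gap. The two edges of such a gap are then analyzed by compactness and by a matching construction.

### D. Main Contributions

All results concern steady-state motions of point agents.

1. Once $b$ exceeds an absolute constant, the splay state is strictly better than every other pattern whose gaps are at most $e^{b/25}$ times the mean gap (Theorem 1).
2. For large $N$, we determine the least imbalance up to $o(1)$ and the threshold for exact optimality of the splay state. Beyond it, a *platoon*, meaning a pattern whose phases lie in a short arc, is asymptotically optimal (Theorem 2 and Corollary 1).
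3. For every $N\ge2$ and every boundary, the least imbalance is comparable to $\min\{J_s,1\}$, and the splay state is the unique minimizer when $J_s$ is below an absolute constant (Theorem 3).

## II. Preliminaries

### A. Notations

We write $\hat\varphi(\xi)=\int\varphi(x)e^{-2\pi i\xi x}dx$, $\operatorname{sinc}x=\sin(\pi x)/(\pi x)$ and $t_+=\max\{t,0\}$. An overline denotes the mean of a periodic function over one period, and $\langle a_k\rangle=N^{-1}\sum_{k=1}^Na_k$. The symbols $c,C$ denote positive absolute constants that may change from line to line. A subscript, as in $C_\delta$, indicates dependence on a parameter.

### B. A Review of the Möbius Transformation

Let the orbit be $|z|=1$ and the boundary be $|z-\lambda|=\mu$, where $\lambda\ne0$ is real and $\mu>1+|\lambda|$. Let $\alpha$ be the root of
$$\lambda\alpha^2+(\lambda^2-\mu^2+1)\alpha+\lambda=0\tag{1}$$
with $0<|\alpha|<1$. Then $f(z)=\alpha(z+\alpha)/(1+\alpha z)$ maps both circles to circles centered at the origin [1]. The other root gives the map $1/f$ and leads to the same family of motions. For fixed $\lambda$, we have $|\alpha|\to1$ as the boundary approaches the orbit.

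## III. System Description and Problem Formulation

Consider $N\ge2$ unicycles with positions $r_k\in\mathbb C$. At a steady state of the design in [1], they move on the orbit with a common constant speed in the transformed plane:
$$f(r_k(t))=\alpha e^{i(\Omega t+\psi_k)},\qquad\Omega\ne0.\tag{2}$$
We call $\boldsymbol\psi=(\psi_1,\dots,\psi_N)$ the *pattern* and put $q_m=\langle e^{im\psi_k}\rangle$. In the terminology of [1], Möbius balancing means $q_1=0$ and synchronization means $|q_1|=1$.

The *splay state* is $\psi_k=2\pi k/N$, up to rotation and relabeling. By Newton's identities, it is characterized by $q_1=\dots=q_{N-1}=0$.

**Definition 1.** The *imbalance* of a pattern is
$$J=\overline{\Big|\sum\nolimits_k\dot r_k\Big|^2}\Big/\,\overline{|\dot r_1|^2}.$$
Its value at the splay state is $J_s$, and its minimum over all patterns is $J^*$.

**Problem 1.** Determine $J^*$, and decide when the splay state attains it.

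**Lemma 1.** *Let $\kappa(s)=\sum_{m\ge1}m^2s^m=s(1+s)/(1-s)^3$. Then*
$$J=\frac{N^2}{\kappa(\alpha^2)}\sum_{m\ge1}m^2\alpha^{2m}|q_m|^2,\qquad J_s=\frac{N^4\kappa(\alpha^{2N})}{\kappa(\alpha^2)}.\tag{3}$$
*Moreover, $0<J\le N^2$, and $J_s$ increases from $0$ to $N$ as $|\alpha|$ increases from $0$ to $1$.*

*Proof.* Inverting (2) gives $r_k=-\alpha+(1-\alpha^2)\sum_{m\ge1}\alpha^{m-1}e^{im(\Omega t+\psi_k)}$. Parseval's identity yields (3). We have $|q_m|\le1$, and $q_1,\dots,q_N$ cannot all vanish, by Newton's identities. Finally,
$$-\tau\frac{d}{d\tau}\ln\kappa(e^{-\tau})=\frac{\tau(2+\cosh\tau)}{\sinh\tau}.$$
This function is increasing, because the ratios $3,3,5,7,\dots$ of the Taylor coefficients of its numerator and denominator are nondecreasing. Hence $\kappa(e^{-N\tau})/\kappa(e^{-\tau})$ decreases in $\tau$. The two limits follow from the formula for $\kappa$. ∎

**Remark 1.** Every pattern becomes a steady state of the controller in [1] if the offsets $\psi_k$ are subtracted from the headings in its coupling term. Problem 1 is thus the problem of choosing these offsets.

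## IV. Equivalent Problem in the Transformed Plane

### A. Rescaled Phases and Their Gaps

Put $b=2N\ln(1/|\alpha|)$. Order the phases in $[0,2\pi)$, set $x_k=N\psi_k/(2\pi)$, and extend by $x_{k+N}=x_k+N$. The gaps $g_k=x_{k+1}-x_k\ge0$ have mean $1$. Let $D=\max_kg_k$ and $\nu=\sum_{k\in\mathbb Z}\delta_{x_k}$.

Sums over $\xi$ run over $N^{-1}\mathbb Z$. Define
$$p(\xi)=\langle e^{-2\pi i\xi x_k}\rangle,\qquad E=\sum_\xi\xi^2e^{-b|\xi|}|p(\xi)|^2,\qquad M=\sum_{|\xi|\le0.9}\xi^2|p(\xi)|^2,$$
and let $E_s$ be the value of $E$ at the splay state. Since $\kappa(e^{-\tau})\le C\tau^{-3}$, (3) gives
$$J=\frac{N^4E}{2\kappa(e^{-b/N})}\ge cNb^3E.\tag{4}$$
For the kernels $\varphi$ used below, Poisson summation gives
$$\varphi*\nu(x)=\sum_\xi\hat\varphi(\xi)p(\xi)e^{2\pi i\xi x},\qquad\langle\varphi*\nu(x_k)\rangle=\sum_\xi\hat\varphi(\xi)|p(\xi)|^2.\tag{5}$$

**Lemma 2 (Cost of gaps).** *Counting indices in one period, for every $\delta>0$,*
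$$\#\{k:g_k\ge1.2\}\le CNM,\qquad\#\{k:g_k\ge\delta b\}\le C_\delta J.\tag{6}$$

*Proof.* Take $\varphi$ from Lemma 8 in the Appendix, and let $\varphi_s=\varphi(\cdot/s)$. Suppose $g_k\ge1.2s$ and $x\in x_k+[0.58s,0.6s]$. Then every term of $\varphi_s*\nu(x)$ is negative, and the $k$th is at most $-c$. Also, $|\hat\varphi_s(\xi)|\le Cs^2|\xi|$. Integrating $|\varphi_s*\nu|^2$ over a period therefore gives
$$\#\{k:g_k\ge1.2s\}\le CNs^3\sum_{|\xi|\le0.9/s}\xi^2|p(\xi)|^2.$$
The choice $s=1$ gives the first bound. For $s=\delta b/1.2$, the sum is at most $e^{1.08/\delta}E$, and (4) gives the second. ∎

### B. An Interpolation Identity

With $t=(1-|\xi|)_+$, define
$$h(\xi)=\frac{\partial^2}{\partial b^2}\,\frac{\sinh bt-bt}{\cosh b-1},\qquad W(x)=\frac{\partial^2}{\partial b^2}\,\frac{b^3}{(\cosh b-1)(b^2+4\pi^2x^2)}.$$
Put $R=W\operatorname{sinc}^2$, $A=\int R$ and $w=R/A$.

**Lemma 3.** *Let $b\ge5$.*

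*(a) We have $\xi^2e^{-b|\xi|}=h(\xi)+\hat R(\xi)$, and every pattern satisfies*
$$E-E_s=\sum_{0<|\xi|<1}h(\xi)|p(\xi)|^2+\Big\langle\sum_{j\in\mathbb Z,\,j\ne k}R(x_k-x_j)\Big\rangle.\tag{7}$$

*(b) We have $R\ge0$ and $0\le\hat R\le A$. Also, $h(\xi)>0$ for $5/b\le|\xi|<1$.*

*(c) As $b\to\infty$, we have $A\sim2be^{-b}$ and, uniformly in $x$,*
$$w(x)=(1+o(1))\frac{\operatorname{sinc}^2x}{1+4\pi^2x^2/b^2}.\tag{8}$$

*Proof.* (a) The transforms of $\operatorname{sinc}^2x$ and $2b/(b^2+4\pi^2x^2)$ are $\Lambda(\xi)=(1-|\xi|)_+$ and $e^{-b|\xi|}$. From $(e^{-b|\cdot|})''=b^2e^{-b|\cdot|}-2b\delta_0$ we get
$$b^2(\Lambda*e^{-b|\cdot|})(\xi)=2b\Lambda(\xi)+e^{-b|\xi+1|}+e^{-b|\xi-1|}-2e^{-b|\xi|}.$$
Consequently,
$$e^{-b|\xi|}=\frac{\sinh bt-bt}{\cosh b-1}+\frac{b^2(\Lambda*e^{-b|\cdot|})(\xi)}{2(\cosh b-1)}.$$
Differentiating twice in $b$ proves the first claim. By (5), $E$ equals $h(0)+R(0)$ plus the right side of (7), and that right side vanishes at the splay state.

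(b) For a positive function $G$ of $b$, we use $G''/G=((\ln G)')^2+(\ln G)''$.

Let $G$ be the function differentiated in the definition of $W$, and let $z=b^2/(b^2+4\pi^2x^2)\in(0,1]$. Then
$$b(\ln G)'=3-2z-b\coth\tfrac b2,\qquad b^2(\ln G)''=-3-2z+4z^2+\frac{b^2}{\cosh b-1}.\tag{9}$$
Thus $b^2W/G\ge(2+2z)^2-3-2z>0$. Hence $R\ge0$ and $\hat R\le A$.

Next, $\hat W=G''$ for $G=b^2e^{-b|\xi|}/(2\cosh b-2)$. Here $b(\ln G)'\le2-b\le-3$ and $b^2(\ln G)''\ge-2$. Hence $\hat W>0$ and $\hat R=\Lambda*\hat W>0$.

Finally,
$$\sinh bt-bt=\tfrac12(bt)^3\int_0^1(1-a)^2\cosh(abt)\,da.$$
The integral is log-convex in $b$, with logarithmic derivative at most $t$. In the stated range, the function $G$ differentiated in the definition of $h$ therefore satisfies $b(\ln G)'\le3-b|\xi|\le-2$ and $b^2(\ln G)''\ge-3$. So $h>0$.

(c) By (9), $W/G\to1$ uniformly in $x$. Both claims follow, since $\int\operatorname{sinc}^2=1$. ∎

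**Remark 2.** By (7), the splay state is the unique minimizer whenever $b\ge5$ and $h(m/N)>0$ for $1\le m<N$. For $b$ of order $\ln N$, however, $h(1/N)=(1+o(1))N^{-2}-(2+o(1))be^{-b}$. This test therefore fails for such $b\le2\ln N$.

## V. Optimality of the Splay State

The next lemma shows that the last term in (7) compensates for the negative values of $h$. Put $u_k=\sum_{j\in\mathbb Z,\,j\ne k}w(x_k-x_j)$.

**Lemma 4.** *If $b$ exceeds an absolute constant, every pattern satisfies*
$$\sum_{0<|\xi|\le0.9}|p(\xi)|^2\le\langle u_k\rangle+C(b^2+D^2)M.\tag{10}$$

*Proof.* **Step 1: A smoothed density.** Fix an even Schwartz probability density $\phi$ whose transform is nonnegative and supported in $[-\frac12,\frac12]$. Put $\ell=w*\phi$, $n=\ell*\nu$ and $n_k=n(x_k)$.

By (8), $\int x^2w\le Cb$. Together with Lemma 3, this gives
$$0\le\hat\ell\le\hat w\le1,\qquad1-\hat\ell(\xi)\le Cb\xi^2,\qquad0<\ell(x)\le\frac{Cb^2}{(1+|x|)^4},$$
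and $\ell\ge c$ on $[-1,1]$. It follows from (5) that $\overline{n'^2}\le CM$ and
$$\sum_{0<|\xi|\le0.9}|p(\xi)|^2\le\overline{(n-1)^2}+CbM.\tag{11}$$

For integers $l,m$, let $I_l=[l,l+1)$, and let $O_{lm}$ be the oscillation of $n$ on the convex hull of $I_l\cup I_m$. We have $n\ge c\,\nu(I_l)$ on $I_l$. Also, $O_{lm}^2$ is at most $1+|l-m|$ times the integral of $n'^2$ over that hull. Hence
$$\sum_{k:\,x_k\in I_l}\frac1{n_k}\le C,\qquad\frac1N\sum_{l=1}^N\sum_{m\in\mathbb Z}\frac{O_{lm}^2}{(1+|l-m|)^4}\le CM.\tag{12}$$

**Step 2: Two sampling formulas.** Let $\Phi$ be a fixed smooth real function on $(0,\infty)$ with $|\Phi'|\le C$ and $|\Phi''(t)|\le C/t$. Put $F=\Phi(n)$ and $V=\langle(g_k-1)^2\rangle$. We claim that
$$\langle F(x_k)\rangle=\overline{nF}+O(bM),\tag{13}$$
$$\langle g_kF(x_k)\rangle=\overline F+O\big(DM+D\sqrt{VM}\big).\tag{14}$$

Fix a real even Schwartz function $\Pi$ whose transform equals $1$ on $[-\frac12,\frac12]$ and is supported in $[-0.9,0.9]$. Let $\tilde F=\Pi*F$. Since $\Pi*n=n$ and $\int\Pi=1$,
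$$\tilde F(x)-F(x)=\int\Pi(x-y)\{\Phi(t)-\Phi(s)-\Phi'(s)(t-s)\}\,dy,$$
where $s=n(x)$ and $t=n(y)$. The term in braces has modulus at most $C(t\ln(t/s)-t+s)\le C(t-s)^2/s$. Thus (12) yields
$$\langle|\tilde F(x_k)-F(x_k)|\rangle\le CM.\tag{15}$$

Let $F_\xi$ be the Fourier coefficients of $F$. Since $|F'|\le C|n'|$, they satisfy $\sum\xi^2|F_\xi|^2\le CM$. We have
$$\langle\tilde F(x_k)\rangle-\overline{nF}=\sum_{|\xi|\le0.9}F_{-\xi}\,(\hat\Pi-\hat\ell)(\xi)\,p(\xi),$$
and $|\hat\Pi-\hat\ell|\le Cb\xi^2$. The Cauchy–Schwarz inequality and (15) give (13).

For (14), define the real function
$$\Psi(x)=\overline F\,x+\sum_{0<|\xi|\le0.9}\frac{\hat\Pi(\xi)F_\xi}{e^{2\pi i\xi}-1}e^{2\pi i\xi x}.$$
Then $\Psi(x+1)-\Psi(x)=\tilde F(x)$ and $\langle\Psi(x_{k+1})-\Psi(x_k)\rangle=\overline F$. The denominators have modulus at least $c|\xi|$, so $\overline{\Psi''^2+\Psi'''^2}\le CM$.

The error formula for linear interpolation at $x_k$ and $x_k+1$ gives
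$$\Psi(x_{k+1})-\Psi(x_k)-g_k\tilde F(x_k)=\tfrac12g_k(g_k-1)\Psi''(z_k)$$
for some $z_k\in[x_k,x_k+D]$. The indices with $z_k\in I_l$ satisfy $\sum g_k^2\le D(2D+1)$. Moreover, $\sup_{I_l}\Psi''^2\le C\int_{I_l}(\Psi''^2+\Psi'''^2)$. Hence $\langle g_k^2\Psi''(z_k)^2\rangle\le CD^2M$. Averaging the last display and using Cauchy–Schwarz and (15) proves (14).

**Step 3: Crowded regions.** Fix a smooth $X:[0,\infty)\to[0,1]$ with $X=0$ on $[0,1.05]$ and $X=1$ on $[1.1,\infty)$. Put $\chi=X(n)$ and $\chi_k=\chi(x_k)$. Since $\hat w\ge\hat\ell$,
$$\Big\langle\sum_{j\in\mathbb Z}\chi_k\chi_j(w-\ell)(x_k-x_j)\Big\rangle=\sum_\xi(\hat w-\hat\ell)(\xi)\,\big|\langle\chi_ke^{-2\pi i\xi x_k}\rangle\big|^2\ge0.$$
As in the IMS localization formula [13], substitute $2\chi_k\chi_j=\chi_k^2+\chi_j^2-(\chi_k-\chi_j)^2$. Using $w\ge0$, we obtain
$$\langle\chi_k^2n_k\rangle\le\langle\chi_k^2(u_k+w(0))\rangle+\tfrac12\Big\langle\sum_j\ell(x_k-x_j)(\chi_k-\chi_j)^2\Big\rangle.$$
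Because $X$ is bounded, Lipschitz and constant beyond $1.1$, we have $(X(s)-X(t))^2\le C(s-t)^2/(st)$. By (12), the last term is at most $Cb^2M$.

Apply (13) with $\Phi(t)=X(t)^2(t-1)^2/t$. Since $w(0)\to1$, for large $b$ and $t\ge1.05$ we have $(t-1)^2/t=t-2+1/t\le t-w(0)-0.04$. Therefore
$$\overline{\chi^2(n-1)^2}\le\langle\chi_k^2(u_k-0.04)\rangle+Cb^2M.\tag{16}$$

**Step 4: The remaining regions.** Put $\omega=1-\chi^2$, $\omega_k=\omega(x_k)$ and $S=\overline{\omega(n-1)^2}$. Subtracting (14) from (13), with $F=\omega(n-1)$, gives
$$S=\langle\omega_k(n_k-1)(1-g_k)\rangle+O\big((b+D)M+D\sqrt{VM}\big).$$
Since $n\le1.1$ wherever $\omega\ne0$, (13) also gives $\langle\omega_k(n_k-1)^2\rangle\le1.1S+CbM$. Now use
$$2(n_k-1)(1-g_k)\le(n_k-1)^2/1.1+1.1(g_k-1)^2,$$
and apply Young's inequality to $D\sqrt{VM}$. This yields
$$S\le1.1\langle\omega_k(g_k-1)^2\rangle+0.04V+C(b+D^2)M.$$
Reflecting the pattern gives the same bound with $g_{k-1}$ in place of $g_k$. Put $d_k=\frac12(g_k-1)^2+\frac12(g_{k-1}-1)^2$, so that $\langle d_k\rangle=V$. Averaging the two bounds and adding (16), we get
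$$\overline{(n-1)^2}\le\Big\langle\chi_k^2\big(u_k-0.04(1-d_k)\big)+1.14\,\omega_kd_k\Big\rangle+C(b^2+D^2)M.\tag{17}$$

**Step 5: Nearest neighbors.** The ratio $\operatorname{sinc}^2g/(g-1)^2$ is at least $1$ on $[0,1]$. On $[1,1.2]$ it is at least $(\operatorname{sinc}(0.2)/1.2)^2>0.607$. By (8), $w(g)\ge0.6(g-1)^2$ on $[0,1.2]$ for large $b$.

If $g_{k-1},g_k<1.2$, then $d_k\le1$ and $u_k\ge w(g_{k-1})+w(g_k)\ge1.2d_k$. The $k$th term of the average in (17) is then at most $u_k$. For any other index, that term is at most $u_k+2D^2$. By (6), these other indices form a fraction at most $CM$ of all indices. Combining this with (11) proves (10). ∎

**Theorem 1 (Rigidity of the splay state).** *There is an absolute constant $b_0\ge25$ with the following property. For every $N\ge2$ and $b\ge b_0$, every pattern other than the splay state with $D\le e^{b/25}$ satisfies $J>J_s$.*

*Proof.* By Lemma 3, $h(\xi)\ge e^{-0.9b}\xi^2-A$ for $|\xi|\le0.9$, and $h(\xi)>0$ for $0.9<|\xi|<1$. The last term in (7) is $A\langle u_k\rangle$. Hence (10) gives
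$$E-E_s\ge\big(e^{-0.9b}-CA(b^2+D^2)\big)M+\sum_{0.9<|\xi|<1}h(\xi)|p(\xi)|^2.$$
Since $A(b^2+D^2)=O(be^{-0.92b})$, the coefficient of $M$ is positive for large $b$. Thus $E\le E_s$ forces $q_1=\dots=q_{N-1}=0$. ∎

## VI. Platoon Patterns and the Sharp Threshold

### A. The Energy of an Edge

In this section, we use the coordinates $y_k=2\pi x_k/b=N\psi_k/b$, which have period $L=2\pi N/b$. Counting measures now refer to these coordinates. Let
$$P(y)=\frac2{\pi(1+4y^2)},\qquad K(y)=\frac{1-3y^2}{(1+y^2)^3},$$
so that $\hat P(\xi)=e^{-\pi|\xi|}$ and $\hat K=\frac\pi2|\widehat{P'}|^2$. For a signed measure $\tau$ with $\int(1+y^2)^{-1}d|\tau|<\infty$, define
$$\|\tau\|^2=\frac\pi2\int_{\mathbb R}|P'*\tau|^2dy.$$
For finite $\tau$, this equals $\iint K(y-z)\,d\tau(y)\,d\tau(z)$. We also have $\|\tau\|\le C\|\tau\|_{H^{-3}}$, and $\|\eta\,dy\|\le C\|\eta'\|_{L^2}$ for $\eta\in H^1(\mathbb R)$.

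For the periodic counting measure $\nu$ of a pattern, Poisson summation turns (3) into
$$J\sum_{l\in\mathbb Z}K(lL)=\sum_{j,k=1}^N\sum_{l\in\mathbb Z}K(y_j-y_k+lL)=\frac\pi2\int_0^L|P'*\nu|^2dy.\tag{18}$$
The factor $\sum_lK(lL)$ tends to $1$ as $L\to\infty$.

**Definition 2.** An *edge* is a measure $\nu=\sum_{k=1}^\infty\delta_{y_k}$ with $0\le y_1\le y_2\le\cdots$ and $\sum_k(1+y_k^2)^{-1}<\infty$. The *edge energy* is $\sigma=\inf\|\nu\|^2$, taken over all edges.

**Lemma 5.** *We have $0<\sigma<\infty$. If $\nu$ is an edge with $\|\nu\|<\infty$, then $y_{k+1}-y_k\to0$.*

*Proof.* Take $\varphi_s$ as in Lemma 2. The function $\hat\varphi_s/\widehat{P'}$ is compactly supported and smooth apart from a possible corner at $0$. Hence $\varphi_s=\Theta*P'$ with $|\Theta(y)|\le C_s/(1+y^2)$, and so $\|\varphi_s*\nu\|_{L^2}\le C_s\|\nu\|$.

As in Lemma 2, the number of gaps of length at least $1.2s$ is at most $C_s\|\nu\|^2$. This count includes the empty half-line to the left of $y_1$. It follows that $\sigma>0$, and that the gaps tend to zero when $\|\nu\|<\infty$.

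For finiteness, let $\tau=\eta\,dy$ on $[0,\infty)$ with $\eta=(1+y)^{1/3}$. Then $P'*\tau=P+P*(\eta'1_{[0,\infty)})\in L^2$. Since $\eta'$ and $\eta^{-2}$ belong to $L^2[0,\infty)$, Lemma 9(b) in the Appendix gives an edge of finite energy. ∎

**Lemma 6 (Lower bound).** *Along any sequence of patterns with $N\to\infty$ and $D/b\to\infty$, we have $\liminf J\ge2\sigma$.*

*Proof.* We pass to subsequences freely, and may assume that $J$ converges to a finite limit. In the $y$ coordinates, the largest gap and $L$ both tend to infinity. By (6), the number of gaps of length at least $3$ in a period is bounded. We may assume that this number is constant and that each such gap either stays bounded or diverges.

Cutting at the divergent gaps leaves boundedly many groups of agents, with uniformly bounded internal gaps. In one of these groups the number of agents tends to infinity. Place its first agent at $0$.

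Let $U=P*\nu$ and
$$Q=P-P*P=\frac{1-2y^2}{2(1+y^2)}P.$$
Then $Q\le-P/4$ for $|y|\ge1$, and $|\hat Q|\le\frac12|\widehat{P'}|$. Every point of $[-2,-1]$ is at distance at least $1$ from all agents. Therefore
$$\int_{-2}^{-1}U^2\le16\int_0^L|Q*\nu|^2\le4\int_0^LU'^2,$$
which is bounded by (18). Cauchy–Schwarz and periodicity now give, uniformly along the sequence,
$$\nu([y,y+1])\le CU(y)=O\big(1+\sqrt{|y|}\big).\tag{19}$$
In particular, the length of the group tends to infinity.

Since the internal gaps are bounded, a diagonal argument makes the position of the $k$th agent of the group converge for every $k$. By (19), the limits form an edge $\nu_\infty$, and $P'*\nu\to P'*\nu_\infty$ pointwise. After reflection, the same holds at the last agent of the group.

For fixed $Y$, the windows of radius $Y$ about the two ends are eventually disjoint modulo $L$. Apply Fatou's lemma to (18) on these windows and let $Y\to\infty$. Each end contributes at least $\sigma$. ∎

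**Lemma 7 (Platoon construction).** *For every $\varepsilon>0$ and all sufficiently large $N$, there are $N$ points in an interval of length at most $C_\varepsilon N^{3/4}$ such that $\sum_{j,k}K(y_j-y_k)\le2\sigma+\varepsilon$.*

*Proof.* Fix an edge $\nu$ with $\|\nu\|<\infty$ and a number $\delta\in(0,1)$. We join a truncation of $\nu$ to its mirror image by a slowly varying density, and then discretize.

**Step 1: Truncation.** Put $U=P*\nu$. Since $U'\in L^2$, we have $\nu([y,y+1])\le CU(y)=o(\sqrt{|y|})$ as $|y|\to\infty$. Take a smooth $\vartheta$ with values in $[0,1]$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[1+\delta^3,\infty)$. Put $\nu_T=\vartheta(\cdot/T)\nu$. Then
$$P'*\nu_T(y)-\vartheta(y/T)U'(y)=\int P'(y-z)\big(\vartheta(z/T)-\vartheta(y/T)\big)d\nu(z).$$
The right side is $O(U(y)/T)$ for $|y|\le4T$ and $O(|y|^{-3/2})$ for $|y|>4T$, with constants depending only on $\nu$ and $\delta$. It therefore tends to $0$ in $L^2$. Hence $\|\nu_T\|\to\|\nu\|$ as $T\to\infty$.

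**Step 2: A connecting density.** Let $H=\delta^{-2}$ and $\eta_0(t)=\min\{t_+/H^2,t_+^{1/3}\}$. Then
$$\int\eta_0'^2=\frac4{3H},\qquad\int_{H^3}^\infty\eta_0^{-4}=\frac3H.$$
Choose $t_1\ge H^3$ such that $\int_0^{t_1}\eta_0$ is an integer. By Lemma 5, we can choose $a>0$ so that every open interval of length $\delta/\sqrt{1+t_1}$ in $[a,\infty)$ contains an atom of $\nu$. Put $a_1=a+t_1$, and for $T>2a_1$ define
$$\eta(y)=\eta_0(y-a)+\delta T^{-1/2}\big(\min\{y,T\}-a_1\big)_+.$$
Then $\eta\ge H$ on $[a_1,\infty)$, $\eta\ge\delta\sqrt T/2$ on $[T,\infty)$, and
$$\|\eta'\|_{L^2}+\|\eta^{-2}\|_{L^2[a_1,\infty)}\le C\delta.$$

Fix $T\ge4\delta^{-3}$ such that $\|\nu_T\|\le\|\nu\|+\delta$ and $\int_{a_1}^T\eta$ is an integer. This is possible because that integral is continuous in $T$ and tends to infinity. Next, choose $T_1\in[(1+\delta^3)T,(1+\delta^3)T+1]$ so that $\nu_T+\eta\,dy$ has integer mass on $[T,T_1)$.

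For large $N$, there is $Z>T_1$ with $\nu_T(\mathbb R)+\int_0^Z\eta=N/2$. We have $Z\to\infty$ and $Z=O(N^{3/4})$. Let $\tau$ be the sum of $\nu_T+\eta1_{[0,Z]}dy$ and its mirror image about $Z$. This measure has mass $N$. Since $K$ vanishes at infinity,
$$\|\tau\|\le\sqrt2\,\|\nu\|+C\delta+o(1)\qquad(N\to\infty).$$

**Step 3: Discretization.** On $[0,a)$, the measure $\tau$ already consists of unit atoms. We treat the remaining intervals, and their mirror images, as follows.

- On $[a,a_1)$, apply Lemma 9(a) with $d=\delta/\sqrt{1+t_1}$. The error is at most $C\delta$.
- On $[a_1,T)$, keep the atoms of $\nu$ and apply Lemma 9(b) to $\eta\,dy$. The error is at most $C\delta$.
- On $[T,T_1)$, apply Lemma 9(a) with $d=2/(\delta\sqrt T)\le1$. The error is at most $Cd\sqrt{2+\delta^3T}\le C\sqrt\delta$.
- On $[T_1,2Z-T_1]$, the mass is an integer because the total and all the other masses are. Lemma 9(b) gives an error at most $C\delta$.

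We obtain $N$ unit atoms in $[0,2Z]$ whose sum has norm at most $\sqrt2\|\nu\|+C\sqrt\delta+o(1)$. It remains to take $\|\nu\|^2$ close to $\sigma$ and $\delta$ small. ∎

### B. Solution of Problem 1

**Theorem 2 (Sharp law for large groups).** *For every $\varepsilon>0$ there is $N_0$ such that the following hold for all $N\ge N_0$ and all $0<|\alpha|<1$.*

*(a) If $J_s\le2\sigma-\varepsilon$, the splay state is the unique minimizer of $J$.*

*(b) If $J_s\ge2\sigma$, some pattern with all phases in an arc of length $\varepsilon$ has $J\le2\sigma+\varepsilon$.*

*(c) We have $|J^*-\min\{J_s,2\sigma\}|\le\varepsilon$.*

*Proof.* We first show that, for large $N$,
$$\text{every non-splay pattern with }J\le J_s\text{ has }J>2\sigma-\varepsilon.\tag{20}$$
Suppose that there is a sequence of counterexamples with $N\to\infty$. After passing to a subsequence, either $b\to\infty$ or $b$ is bounded.

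If $b\to\infty$, Theorem 1 gives $D>e^{b/25}$. If $b$ is bounded, (6) with $\delta=1/(2\sup b)$ shows that only boundedly many gaps $g_k$ are at least $\frac12$. Since the gaps sum to $N$, this forces $D\to\infty$. In both cases $D/b\to\infty$, which contradicts Lemma 6. This proves (20), and (a) follows.

For (b), note that $J_s\to0$ at $b=N^{1/5}$, by (3). By the monotonicity in Lemma 1, $J_s\ge2\sigma$ therefore implies $b\le N^{1/5}$ for large $N$, and so $L\ge2\pi N^{4/5}$. Use the points of Lemma 7, with $\varepsilon/2$ in place of $\varepsilon$, as a pattern. Its phases lie in an arc of length at most $C_\varepsilon N^{-1/20}$. Since $K(y)<0$ for $|y|\ge1$, all terms with $l\ne0$ in the middle expression of (18) are negative. Thus $J\le(1+o(1))(2\sigma+\varepsilon/2)$, uniformly in $\alpha$.

Part (c) follows from (20), part (b) and $J^*\le J_s$. ∎

**Corollary 1 (Threshold).** *Let $b_N=\ln N+3\ln\ln N-\ln(4\sigma)$. For every $\varepsilon>0$ and all sufficiently large $N$, the splay state is the unique minimizer if $b\ge b_N+\varepsilon$, and it is not a minimizer if $b\le b_N-\varepsilon$.*

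*Proof.* For $b=b_N+t$ with $t$ fixed, (3) gives $J_s\sim\frac12Nb^3e^{-b}\to2\sigma e^{-t}$. Apply Theorem 2 and the monotonicity in Lemma 1. ∎

**Theorem 3 (Groups of any size).** *There are absolute constants $c_0,C_0>0$ such that, for all $N\ge2$ and $0<|\alpha|<1$,*
$$\min\{J_s,c_0\}\le J^*\le\min\{J_s,C_0\}.$$
*If $J_s<c_0$, the splay state is the unique minimizer.*

*Proof.* Consider a non-splay pattern with $J\le J_s$. If $b<b_0$, then $D\ge1>b/b_0$. If $b\ge b_0$, Theorem 1 gives $D>e^{b/25}\ge b/b_0$. In either case, (6) with $\delta=1/b_0$ gives $J\ge c_0$. This proves the lower bound and the uniqueness claim. The upper bound follows from Theorem 2(c) with $\varepsilon=1$ when $N\ge N_0$, and from $J_s\le N$ otherwise. ∎

**Remark 3.** The transition is discontinuous. For large $N$ and $b_0\le b\le b_N-\varepsilon$, Theorem 1 shows that the splay state is still a strict local minimizer, up to rotation. Yet every global minimizer has a gap exceeding $e^{b/25}$ mean gaps. In geometric terms, (1) gives $\mu^2-(1+|\lambda|)^2=4|\lambda|\sinh^2(b/(4N))$. For fixed $\lambda$, the transition thus occurs at the clearance
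$$\mu-1-|\lambda|\sim\frac{|\lambda|}{8(1+|\lambda|)}\Big(\frac{\ln N}N\Big)^2.$$

**Remark 4.** Exact synchronization gives the worst value $J=N^2$, although the platoons of Theorem 2(b) have $|q_1|$ close to $1$. Intuitively, the agents of a platoon queue in the narrow passage and then circle the orbit as a dense, almost steady stream. The velocities in a steady closed stream cancel, so only its start and its end contribute to $J$.

## VII. Illustrative Examples

The boundary used in the simulations of [1] has $\lambda=1/2$ and $\mu=\sqrt{5/2}$, so $\alpha=1/2$.

**Example 1 (Five agents).** Here $b=10\ln2>5$. The values of $(\cosh b-1)h(m/5)$ for $m=1,\dots,4$ are approximately $1.49$, $2.23$, $0.87$ and $0.12$. By Remark 2, the splay state is the unique minimizer, and (3) gives $J^*\approx0.827$.

**Example 2 (Two agents).** For general $\alpha$, put $\Gamma=(\alpha^2+\alpha^{-2})/2$ and $v=1/(\Gamma-\cos(\psi_1-\psi_2))$. Summing (3) shows that $J$ is an increasing affine function of
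$$v-3\Gamma v^2+2(\Gamma^2-1)v^3.$$
The splay state corresponds to the smallest value $v=1/(\Gamma+1)$, where this cubic has derivative $(\Gamma-5)/(\Gamma+1)$. For $\Gamma\ge2$, the cubic is convex on the range of $v$. Hence the splay state is optimal exactly when $\Gamma\ge5$, that is, when $|\alpha|\le\sqrt3-\sqrt2$.

For $\alpha=1/2$, the optimal phase difference is about $80^\circ$, with $J^*\approx1.45$. The Möbius-balanced pair has $J_s\approx1.74$.

## VIII. Conclusion and Future Remarks

We determined how much balancing can be retained in the physical plane by agents that rotate uniformly in the transformed plane. For large groups, equal spacing is exactly optimal until its imbalance reaches $2\sigma+o(1)$, the cost of two edges. Beyond that point the least imbalance stays at $2\sigma+o(1)$, while that of the splay state rises to $N$.

We have not evaluated $\sigma$, and the constants $b_0$, $c_0$, $C_0$ and $N_0$ are not explicit. Other open directions are the exact form of the minimizers beyond the threshold, the peak value of the velocity sum, and the effect of collision constraints.

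## Appendix: Supporting Results

The first lemma is a smooth version of a standard construction of eventually negative band-limited functions; compare [14].

**Lemma 8.** *There is a real even Schwartz function $\varphi$ such that $\hat\varphi$ is supported in $(-0.9,0.9)$, $\hat\varphi(0)=0$, and $\varphi(x)<0$ for $|x|\ge0.58$.*

*Proof.* The first Dirichlet eigenvalue of $(-0.45,0.45)$ is $(\pi/0.9)^2$. Hence some real even $\eta\in C_c^\infty(-0.45,0.45)$ has $a=\|\eta'\|_{L^2}/(2\pi\|\eta\|_{L^2})<0.56$. The function $(a^2-x^2)\hat\eta(x)^2$ has the required spectrum, and its integral is zero by Plancherel's identity. It is negative almost everywhere on $|x|>a$, since $\hat\eta$ is entire. Convolve it with an even smooth probability density supported in $[-0.01,0.01]$. ∎

**Lemma 9 (Discretization).** *Let $\tau$ be a positive measure of integer mass on a bounded interval $I$. In each case below, there is a sum $\tau^\sharp$ of unit atoms in the closure of $I$, with the same mass, that satisfies the stated bound.*

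*(a) If every open subinterval of length $d$ has mass at least $1$, where $d\le1$, then $\|\tau^\sharp-\tau\|\le Cd\sqrt{1+|I|}$.*

*(b) If $\tau=\eta\,dy$ with $\eta$ Lipschitz and $\eta\ge H\ge1$, then*
$$\|\tau^\sharp-\tau\|\le C\big(H^{-1}+\|\eta'\|_{L^2(I)}+\|\eta^{-2}\|_{L^2(I)}\big).$$
*This also holds, with infinitely many atoms, for $I=[0,\infty)$ and $\eta=(1+y)^{1/3}$.*

*Proof.* It suffices to bound $|\int v\,d(\tau^\sharp-\tau)|$ by the stated quantity times $\|v\|_{H^3}$, for $v\in C_c^\infty(\mathbb R)$.

(a) Cut $\tau$ from left to right into pieces of unit mass, splitting atoms if necessary. The pieces occupy intervals with disjoint interiors and lengths $l_j\le2d$. Replace each piece by an atom at its barycenter. The error from the $j$th piece is at most $l_j^2$ times the maximum of $|v''|$ on its interval. The pieces meeting any unit interval satisfy $\sum l_j^2\le10d$. Sum over the unit intervals meeting $I$, using the Sobolev inequality for $v''$ and Cauchy–Schwarz.

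(b) Let $m(y)=\int_{\inf I}^y\eta$, and place an atom wherever $m\in\mathbb Z+\frac12$. Let $B_1(s)=s-\lfloor s+\frac12\rfloor$, and let $B_2,B_3$ be its successive periodic primitives of mean zero. With each $B_j$ evaluated at $m(y)$, integration by parts gives
$$\int v\,d(\tau^\sharp-\tau)=\int_IB_1v'=\Big[\frac{B_2v'}\eta-\frac{B_3v''}{\eta^2}\Big]_{\partial I}+\int_I\Big(\frac{B_2v'\eta'}{\eta^2}-\frac{2B_3v''\eta'}{\eta^3}+\frac{B_3v'''}{\eta^2}\Big).$$
The $B_j$ are bounded, so the Sobolev and Cauchy–Schwarz inequalities complete the proof. ∎
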